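# Limits of Efficient Certification for Generalized Linear Models with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ Gaussian feature vectors in dimension $d$ and labels independent of them, how large a lower bound on the training loss of a generalized linear model can be *certified* in polynomial time? This question includes the refutation of random perceptrons and the computation of provable bounds on Rademacher complexity. We answer it for $n/d\to\delta$, for every pseudo-Lipschitz loss, and for both spherical and binary weights. The answer is the value $\Lambda(\delta)$ of a scalar variational problem. We give a polynomial-time algorithm that certifies any value below $\Lambda(\delta)$. Conversely, we prove by reduction that certifying any value above $\Lambda(\delta)$ would detect, from linearly many samples, a noisy single-index model of generative exponent at least three. This task is conjectured to be hard.

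Under that conjecture, the symmetric binary perceptron of margin $\kappa<1$ has efficient refutation threshold $\delta=(1-\kappa)^{-2}$. For $\delta\ge3\pi$, the best certifiable bound on the Rademacher complexity of a ReLU unit is $(1+\sqrt{2/\delta})/4$. We also show, unconditionally, that our certificate can be strictly stronger than the basic semidefinite relaxation.

## 1 Introduction

We study the problem of proving that a data set cannot be fitted. Let $X\in\mathbb R^{n\times d}$ have i.i.d. rows $x_i\sim\mathsf N(0,I_d/d)$, and let the labels $y_i\sim P_Y$ be i.i.d. and independent of $X$. Given a loss $\ell$, set

$$\mathsf{OPT}(X,y)=\min\Big\{\frac1n\sum_{i=1}^n\ell(y_i,\langle x_i,\theta\rangle):\ \theta\in\mathcal K^d,\ \|\theta\|^2=d\Big\},\tag{1}$$

where $\mathcal K=\mathbb R$ (spherical weights) or $\mathcal K=\{\pm1\}$ (binary weights). A *certifier* is an algorithm whose output is at most $\mathsf{OPT}(X,y)$ on every input. It *certifies* $c$ if its output is at least $c$ with probability tending to one.

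Refuting random labels is closely tied to efficient learning [Vad17, KL18] and underlies hardness results for improper learning [Dan16]. When the labels are random signs and $\ell(y,g)=-y\varphi(g)$, a certifier gives a provable upper bound on the Rademacher complexity of a neuron with activation $\varphi$. When $\ell$ penalizes violated constraints, it refutes a random perceptron.

We take $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$ and prove two results.

1. A *certificate* for every value below a threshold $\Lambda(\delta)$. This result is unconditional.
2. A matching *computational lower bound*. It is a reduction from detection in single-index models, whose conjectured hardness is stated as Hypothesis 1. Some assumption is needed, since (1) can be approximated efficiently if P = NP.

For spherical weights, they read as follows.

**Theorem.** *Let $\Lambda(\delta)$ be the infimum of $\mathbb E\,\ell(Y,G)$ over $\rho\in[0,1]$, random variables $(Y,Z,G)$ with $(Y,Z)\sim P_Y\otimes\mathsf N(0,1)$, and $\sigma$-fields $\mathcal F\supseteq\sigma(Y,Z)$ such that*

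$$\mathbb E\big(\mathbb E[G|\mathcal F]-\rho Z\big)^2\le\frac{\rho^2}{\delta},\qquad \mathbb E\Big(\sqrt{\operatorname{Var}(G|\mathcal F)}-\sqrt{1-\rho^2}\Big)^2\le\frac{1-\rho^2}{\delta}.$$

- *Every $c<\Lambda(\delta)$ can be certified in polynomial time.*
- *Under Hypothesis 1, no $c>\Lambda(\delta)$ can be certified in polynomial time.*

The formula splits a candidate $\theta$ into two parts. One part, of relative norm $\rho$, can be found efficiently. The other is hidden in a subspace of large dimension. A certifier can constrain the variance that the hidden part contributes to each sample, but not the shape of its distribution.

Although the conclusion is a sharp constant, the assumption involves none. It only excludes detection from $O(k)$ samples in dimension $k$, for models in which known algorithms need order $k^{3/2}$ samples or more.

Section 2 states the results. Sections 3 and 4 analyze the certificate and the reduction. Section 5 compares the certificate with the basic semidefinite relaxation. The corollaries are proved in the appendices.

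### 1.1 Related Work

The closest work is that of Bandeira, Kunisky and Wein [BKW20]. For *quadratic* objectives such as the Sherrington–Kirkpatrick Hamiltonian, they show that the eigenvalue certificate is optimal, assuming that spiked Wishart detection is hard below its spectral threshold. We borrow their idea of hiding a solution in an efficiently computable subspace. Venkat [Ven23] initiated the study of certificates for the discrepancy of Gaussian matrices. To our knowledge, the optimal certifiable value of (1) was not known for general non-convex losses.

Much more is known about the existence of solutions and the search for them. See [APZ19, PX21, ALS21] for the capacity of the symmetric perceptron and [GHLS26] for obstructions to search. Montanari and Zhou [MZ22] bound the possible laws of one-dimensional projections in Wasserstein distance. Their bound is the case $\rho=1$ above, and Lemma 1 is a version of it. It holds with high probability, but it is not a certificate.

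Our analysis uses covariance matrices with weights of both signs. Mondelli and Montanari [MM19], extending [LL20], located the spectral edge of such matrices and optimized over the weights. Lemma 2 needs a form of this edge bound that is uniform in the weights, which we prove. The branching algorithm is related to subspace enumeration [ABS10] and global correlation rounding [BRS11].

The reduction uses Gaussian conditioning [Bol14, BM11] as a sampling method, as in [Lu21]. Its first stage resembles the initial phase of the message passing algorithm in [ES22].

## 2 Main Results

### 2.1 Notation and Model

For $v\in\mathbb R^N$, we write $\|v\|$ for the Euclidean norm, $\|v\|_N=\|v\|/\sqrt N$, and $\operatorname{avg}(v)$ for the mean of the entries. Functions of vectors act entrywise. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. We write $W_2$ for the Wasserstein distance and "w.h.p." for "with probability tending to one". Set $\delta_n=n/d$ and $K=\sqrt\delta+2$, so that $\|X\|_{\rm op}\le K$ w.h.p.

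We assume that $P_Y$ is a law on $\mathbb R$ with finite second moment, and that $|\ell(a)-\ell(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$ for $a,b\in\mathbb R^2$. Hence $\mathbb E\,\ell$ is $W_2$-Lipschitz on laws with bounded second moment.

Algorithms use real arithmetic, can evaluate $\ell$, and can sample from $P_Y$ and $\mathsf N(0,1)$. Constants independent of $d$ are built in. Semidefinite programs are solved to accuracy $2^{-n}$: the solver either proves that the optimum exceeds a given threshold, or returns a point meeting the constraints and the threshold to this accuracy. We absorb these errors into $o(1)$ terms.

A *profile* has two parts.

- The row part consists of $(Y,Z)\sim P_Y\otimes\mathsf N(0,1)$, a variable $G\in L^2$, and a $\sigma$-field $\mathcal F\supseteq\sigma(Y,Z)$. Let $m$ and $\sigma$ be the conditional mean and standard deviation of $G$ given $\mathcal F$.
- The column part consists of $Z'\sim\mathsf N(0,1)$, a variable $T\in\mathcal K$ with $\mathbb ET^2=1$, and a $\sigma$-field $\mathcal F'\supseteq\sigma(Z')$. Let $\mu$ and $s$ be the conditional mean and standard deviation of $T$ given $\mathcal F'$.

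Put $\rho=\|\mu\|_2$ and $\tau=\|s\|_2$, so that $\rho^2+\tau^2=1$. The profile is *admissible* if

$$\sqrt\delta\,\|m-\rho Z\|_2\le\mathbb E[\mu Z'],\qquad\sqrt\delta\,\|\sigma-\tau\|_2\le\mathbb E\,s.\tag{2}$$

Define

$$\Lambda(\delta)=\inf\{\mathbb E\,\ell(Y,G):\text{ admissible profiles}\}.\tag{3}$$

The right-hand sides of (2) are at most $\rho$ and $\tau$. For $\mathcal K=\mathbb R$, both values are attained by $\mu=\rho Z'$ and $s=\tau$, which gives the formula of the introduction.

We can write $G=m+\sigma\xi$ with $\mathbb E[\xi|\mathcal F]=0$ and $\mathbb E[\xi^2|\mathcal F]=1$, taking $\xi$ to be an independent sign where $\sigma=0$. For an admissible profile, $G^\circ=\rho Z+\tau\xi$ satisfies

$$\mathbb E[G^\circ|Y]=0,\qquad\mathbb E[(G^\circ)^2|Y]=1,\qquad\|G-G^\circ\|_2^2\le1/\delta.\tag{4}$$

In particular, $\Lambda(\delta)$ is finite.

### 2.2 Certification via Spectral Branching

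**Theorem 1 (Efficient Certificate).** *For every $\varepsilon>0$, the value $\Lambda(\delta)-\varepsilon$ can be certified in time $C_\varepsilon n^{O(1)}$, with an exponent independent of $\varepsilon$.*

The algorithm solves a semidefinite relaxation, branches on the projection of $\theta$ onto the leading eigenvectors of the solution, and repeats to a constant depth.

### 2.3 Computational Lower Bound

A *balanced model* is a finite family $(\nu_\alpha)_{\alpha\in\mathcal A}$ of laws on $\mathbb R$ with mean $0$ and variance $1$, each a finite mixture of non-degenerate Gaussians. A sample is a pair $(\alpha,h)\in\mathcal A\times\mathbb R^k$ with $\alpha$ uniform.

- Under the *null* law, $h\sim\mathsf N(0,I_k)$ independently of $\alpha$.
- Under the *planted* law, a uniform unit vector $w$ is drawn once. In each sample, $\langle h,w\rangle\sim\nu_\alpha$, and the component of $h$ orthogonal to $w$ is an independent standard Gaussian.

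**Hypothesis 1.** *For every balanced model and every constant $C$, no randomized polynomial-time test distinguishes the two laws from $Ck$ samples with error probabilities tending to zero.*

These are noisy single-index models of generative exponent at least three. Statistical query and low-degree lower bounds indicate that they require about $k^{3/2}$ samples or more [DPLB24]; see also [DKS17]. Their spectral threshold in the sense of [MM19] is infinite.

**Theorem 2 (Optimality).** *Under Hypothesis 1, for every $\varepsilon>0$, no polynomial-time algorithm certifies $\Lambda(\delta)+\varepsilon$.*

### 2.4 Special Cases

**Corollary 1 (Even Losses).** *If $\ell(y,g)=\ell(y,-g)$, then, for both spherical and binary weights,*

$$\Lambda(\delta)=\inf\Big\{\mathbb E\,\ell(Y,G):\ \mathbb E\big(\sqrt{\mathbb E[G^2|Y]}-1\big)^2\le1/\delta\Big\}.$$

*In particular, for $\kappa>0$, the loss $(|g|-\kappa)_+^2$ has $\Lambda(\delta)=(1-\delta^{-1/2}-\kappa)_+^2$.*

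**Corollary 2 (Rademacher Complexity of a ReLU Unit).** *Let $Y$ be a uniform sign and $\ell(y,g)=-y\,g_+$. For $\delta\ge3\pi$, we have $-\Lambda(\delta)=(1+\sqrt{2/\delta})/4$.*

The true complexity $-\mathsf{OPT}$ is $O(\delta^{-1/2})$ by the contraction principle. The certifiable bound instead stays above $1/4$.

The last corollary concerns exact constraints. A *refutation algorithm* may declare an instance unsatisfiable only when it is so. It succeeds if it makes this declaration w.h.p.

**Corollary 3 (Symmetric Binary Perceptron).** *Let $\kappa>0$, and consider the constraints $\theta\in\{\pm1\}^d$, $\|X\theta\|_\infty\le\kappa$. If $\kappa<1-\delta^{-1/2}$, a polynomial-time refutation algorithm succeeds. If $\kappa>1-\delta^{-1/2}$ and Hypothesis 1 holds, none does.*

## 3 Proof of Theorem 1: Efficient Certificate

We first show that the data impose the two inequalities in (2) on every mean vector and on every covariance matrix without large eigenvalues. We then give an algorithm that can fail only if such a pair has small loss.

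We use Gordon's min–max theorem [Gor88, TOH15]. Let $A,z,z'$ have independent standard Gaussian entries, let $(w,g)$ and $u$ range over compact sets, and let $\Psi(w,g,u)$ be continuous. Then, for every $c$,

$$\mathbb P\Big(\min_{(w,g)}\max_u\{u^{\mathsf T}Aw+\Psi\}\le c\Big)\le2\,\mathbb P\Big(\min_{(w,g)}\max_u\{\|w\|\langle z,u\rangle-\|u\|\langle z',w\rangle+\Psi\}\le c\Big).\tag{5}$$

Take $A=\sqrt dX$, $\|u\|=1$, $\Psi=-\sqrt d\langle u,g\rangle$ and $c=0$. For every compact $\mathcal S\subset\mathbb R^d\times\mathbb R^n$, this gives

$$\mathbb P\big(\exists(w,g)\in\mathcal S:Xw=g\big)\le2\,\mathbb P\Big(\exists(w,g)\in\mathcal S:\sqrt{\delta_n}\,\big\|g-\|w\|_dz\big\|_n\le\frac{\langle z',w\rangle}d\Big).\tag{6}$$

### 3.1 Constraints on Means and Covariances

Call $(z,z')\in\mathbb R^n\times\mathbb R^d$ *$\varepsilon$-typical* if the empirical laws of $(y_i,z_i)_i$ and $(z'_j)_j$ are within $\varepsilon$ in $W_2$ of $P_Y\otimes\mathsf N(0,1)$ and $\mathsf N(0,1)$, respectively.

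**Lemma 1 (Means).** *Fix $\varepsilon>0$. W.h.p., every $w$ with $\|w\|_d\le1$ admits an $\varepsilon$-typical pair such that*

$$\sqrt{\delta_n}\,\big\|Xw-\|w\|_dz\big\|_n<\langle z',w\rangle/d+\varepsilon.$$

*Proof.* Condition on $y$. Let $\mathcal S$ consist of the pairs $(w,g)$ with $\|w\|_d\le1$ and $\|g\|\le K\sqrt d$ for which the inequality, with $g$ in place of $Xw$, fails for every typical pair. This set is compact. The event on the right of (6) forces the Gaussian pair $(z,z')$ to be atypical. Its probability, averaged over $y$, therefore tends to zero. ∎

**Lemma 2 (Covariances).** *For every $\varepsilon>0$ there is $\eta_0>0$ such that the following holds w.h.p. For every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le d$ and $\|\Sigma\|_{\rm op}\le\eta_0d$, the quantities*

$$\sigma_i=\sqrt{x_i^{\mathsf T}\Sigma x_i},\qquad s_j=\sqrt{\Sigma_{jj}},\qquad\tau=\sqrt{\operatorname{tr}\Sigma/d}$$

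*satisfy $\delta_n\|\sigma-\tau\mathbf 1\|_n^2\le\operatorname{avg}(s)^2+\varepsilon$.*

*Proof.* Fix $L>1$ and $\varepsilon'>0$. For $a\in[1/L,L]^n$ and $b\in[1/L,L]^d$, define

$$Q_{a,b}(X)=\frac1{\delta_n}X^{\mathsf T}\operatorname{diag}(1/a-1)X-\operatorname{avg}(1-a)I+\frac{\operatorname{avg}(b)}{\delta_n}\operatorname{diag}(1/b).$$

**First step: fixed weights.** Suppose that $\|w\|_d=1$ and $\sqrt{\delta_n}\|g-z\|_n\le\langle z',w\rangle/d$. The inequality $(1/a_i-1)g_i^2+(g_i-z_i)^2\ge(1-a_i)z_i^2$ and Cauchy–Schwarz give

$$\operatorname{avg}\big((1/a-1)g^2\big)\ge\operatorname{avg}\big((1-a)z^2\big)-\delta_n^{-1}\operatorname{avg}(bz'^2)\operatorname{avg}(w^2/b).$$

By Chebyshev's inequality, replacing $z^2$ and $z'^2$ by $1$ changes the right side by $o(1)$ in probability, uniformly in $w$. The rate does not depend on $(a,b)$.

Apply (6) to the pairs with $\|w\|_d=1$ and $\|g\|\le K\sqrt d$ that violate the resulting inequality by at least $\varepsilon'$. For large $d$ and each $(a,b)$, the set

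$$\mathcal G_{a,b}=\{X':\|X'\|_{\rm op}\le K,\ Q_{a,b}(X')\succeq-\varepsilon'I\}$$

then has probability at least $1/2$.

**Second step: all weights.** By Gaussian isoperimetry, the Frobenius distance from $X$ to $\mathcal G_{a,b}$ exceeds $R$ with probability at most $e^{-dR^2/2}$. Choose a sup-norm net of the weights such that moving to the nearest net point changes $Q_{a,b}(X)$ by at most $\varepsilon'$ in operator norm whenever $\|X\|_{\rm op}\le K$. The net has $e^{O(d)}$ points, so a union bound applies for a large constant $R=R(L,\varepsilon',\delta)$.

On the set $\|X\|_{\rm op}\le K$, the map $Q_{a,b}$ is $(2KL/\delta_n)$-Lipschitz in Frobenius norm. Hence, w.h.p., for all $(a,b)$,

$$Q_{a,b}(X)\succeq-2\varepsilon'I+\Delta_{a,b},\qquad\|\Delta_{a,b}\|_F\le2KLR/\delta_n.$$

Since $\|\Sigma\|_F\le\sqrt{\eta_0}\,d$, a small $\eta_0$ ensures that $\operatorname{tr}(Q_{a,b}\Sigma)/d\ge-3\varepsilon'$. Expanding the trace gives

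$$\operatorname{avg}\Big((\sigma-\tau)^2-\frac{(\sigma-a\tau)^2}a\Big)\le\frac{\operatorname{avg}(b)\operatorname{avg}(s^2/b)}{\delta_n}+3\varepsilon'.\tag{7}$$

**Third step: choice of the weights.** The claim is trivial if $\tau=0$. Otherwise, let $a_i$ and $b_j$ be $\sigma_i/\tau$ and $s_j$, clipped to $[1/L,L]$. Then $(\sigma_i-a_i\tau)^2/a_i\le(\sigma_i^2+\tau^2)/L$, and $\operatorname{avg}(\sigma^2)\le K^2/\delta_n$. Both $\operatorname{avg}(b)$ and $\operatorname{avg}(s^2/b)$ are at most $\operatorname{avg}(s)+1/L$. The lemma follows from (7) with $L$ large and $\varepsilon'$ small. ∎

### 3.2 The Algorithm

A *pseudo-solution* is a tuple $\omega=(\bar\theta,M,p_1,\dots,p_n)$ such that:

- $M\succeq\bar\theta\bar\theta^{\mathsf T}$ and $\operatorname{tr}M=d$, with $M_{jj}=1$ for all $j$ in the binary case;
- $p_i$ is a law on the grid $n^{-1}\mathbb Z\cap[-n,n]$, with mean $\langle x_i,\bar\theta\rangle$ and second moment in $x_i^{\mathsf T}Mx_i+[0,n^{-2}]$.

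Its *value* is $n^{-1}\sum_i\int\ell(y_i,g)\,p_i(\mathrm dg)$, and its *covariance* is $M-\bar\theta\bar\theta^{\mathsf T}$. Pseudo-solutions form the feasible set of a semidefinite program, and the value is linear. We write $\mathbb E_\omega$ for expectation over a Gaussian vector $\theta$ with mean $\bar\theta$ and second moment matrix $M$. For quadratic functions of $\theta$, this is linear in $\omega$.

The algorithm outputs $-\infty$ if $\|X\|_{\rm op}>K$, if $\|y\|_n>\|Y\|_2+1$, or if $n$ is below a constant. Otherwise it explores a tree of depth $D=\eta^{-4}$, where $1/\eta$ is a large integer. The root has depth $1$.

A node of depth $j$ carries subspaces $\{0\}=E_0\subseteq\dots\subseteq E_{j-1}$, with projectors $P_l$, and centers $c_l\in E_l$. It is processed as follows.

1. Minimize the value over pseudo-solutions satisfying $\mathbb E_\omega\|P_l\theta-c_l\|^2\le\eta^2d$ for $1\le l<j$.
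2. If the program is infeasible or its minimum exceeds $\Lambda(\delta)-\varepsilon/2$, close the node.
3. Otherwise, let $\omega_j=(\bar\theta_j,M_j,\dots)$ be the solution. Let $E_j$ be spanned by $E_{j-1}$ and the eigenvectors of $M_j$ with eigenvalue above $\eta^2d$.
4. If $j=D$, *fail* and output $-\infty$. Otherwise, create one child for each $c_j$ in an $\eta\sqrt d$-net of the ball of radius $\sqrt d$ in $E_j$.

If all leaves are closed, the output is $\Lambda(\delta)-\varepsilon$. Each step adds at most $\eta^{-2}$ dimensions, so the size of the tree is bounded in terms of $\eta$ alone.

**Lemma 3 (Consequence of Failure).** *If the algorithm fails, there is a pseudo-solution of value at most $\Lambda(\delta)-\varepsilon/2$ whose covariance has operator norm at most $33\eta^2d$.*

*Proof.* Consider the failing path and put $c=\bar\theta_D$. By Jensen's inequality, $\|P_lc-c_l\|\le\eta\sqrt d$ for $1\le l<D$. Therefore $\mathbb E_{\omega_j}\|P_{j-1}(\theta-c)\|^2\le4\eta^2d$ for all $j$.

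Split $\{1,\dots,D\}$ into $\eta^{-2}$ intervals of length $q=\eta^{-2}$. Since $\|c\|^2\le d$, one interval $\{r+1,\dots,r+q\}$ satisfies $\|(P_{r+q}-P_r)c\|^2\le\eta^2d$. For $j$ in this interval, write

$$\theta-P_rc=\big[P_{j-1}(\theta-c)+(P_{j-1}-P_r)c\big]+(P_j-P_{j-1})\theta+(I-P_j)\theta.$$

By construction, $(I-P_j)M_j(I-P_j)\preceq\eta^2dI$. Thus, for every unit vector $v$,

$$\mathbb E_{\omega_j}\langle v,\theta-P_rc\rangle^2\le3d\big(9\eta^2+\|(P_j-P_{j-1})v\|^2+\eta^2\big).$$

The projectors $P_j-P_{j-1}$ are mutually orthogonal, so the average of this bound over the interval is at most $33\eta^2d$. The average of the corresponding $\omega_j$ is the required pseudo-solution. ∎

*Proof of Theorem 1.* We first check that the algorithm is a certifier. Any feasible $\theta$ gives a pseudo-solution with $\bar\theta=\theta$ and $M=\theta\theta^{\mathsf T}$, by unbiased rounding of each $\langle x_i,\theta\rangle$ to the grid. Its value differs from the loss of $\theta$ by $O(1/n)$. It satisfies the constraints along some path from the root to a leaf. If that leaf is closed, the loss of $\theta$ exceeds $\Lambda(\delta)-\varepsilon$.

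It remains to exclude failure. Fix a small $\varepsilon'$, assume the conclusions of Lemmas 1 and 2 with accuracy $\varepsilon'$, and choose $\eta$ with $33\eta^2\le\eta_0$. Suppose that the pseudo-solution of Lemma 3 exists. Let $\Sigma$ be its covariance, and let $(z,z')$ be given by Lemma 1 for $w=\bar\theta$.

We build a profile. Draw $i$ uniformly from $\{1,\dots,n\}$ and couple $(y_i,z_i)$ optimally with $(Y,Z)$. Set $\mathcal F=\sigma(i,Y,Z)$ and, given $\mathcal F$, draw $G\sim p_i$. Likewise, draw $j$ uniformly from $\{1,\dots,d\}$, couple $z'_j$ optimally with $Z'$, and set $\mathcal F'=\sigma(j,Z')$. Given $\mathcal F'$, draw $T\in\mathcal K$ with mean $\bar\theta_j$ and variance $\Sigma_{jj}$. In the binary case this is possible because $M_{jj}=1$.

By Lemmas 1 and 2, both inequalities in (2) hold up to $O(\sqrt{\varepsilon'})+o(1)$. Replacing $Z'$ by $-Z'$ if necessary, we may assume that $\mathbb E[\mu Z']\ge0$. In $G=m+\sigma\xi$, shrink $m$ linearly toward $\rho Z$, and $\sigma$ toward $\tau$, until (2) holds. This moves $G$ by $O(\sqrt{\varepsilon'})+o(1)$ in $L^2$. All second moments are bounded, so

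$$\Lambda(\delta)\le\Lambda(\delta)-\varepsilon/2+O(\sqrt{\varepsilon'})+o(1).$$

This is a contradiction for small $\varepsilon'$. ∎

## 4 Proof of Theorem 2: Computational Lower Bound

The theorem follows from an unconditional reduction.

**Proposition 1 (Planting).** *For every $\varepsilon>0$, there are a balanced model, constants $\eta\in(0,1)$ and $C$, and a randomized polynomial-time procedure with the following properties. It receives $Ck$ samples in dimension $k=\lfloor\eta d\rfloor$, and returns a data set $(X,y)$ and a flag.*

1. *Under the null law, $(X,y)$ has exactly the law of Section 1, and w.h.p. the flag is not raised.*
2. *Under the planted law, w.h.p. either the flag is raised or $\mathsf{OPT}(X,y)\le\Lambda(\delta)+\varepsilon$.*

The mean part of an admissible profile need not be realizable by an efficient algorithm. Lemma 4 extracts a portion that is, and shows that the remainder can be absorbed into the variance. Lemma 5 then builds the data matrix.

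**Lemma 4 (Incremental Form of a Profile).** *Fix an admissible profile. On enlarged probability spaces, there are Brownian motions $B$ (independent of $Y$) and $B'$, non-decreasing sequences $t_j\to t$ and $t'_j\to t'$ with $t_0=t'_0=0$, orthogonal sequences $(u_j)_{j\ge0}$ and $(v_j)_{j\ge0}$ in $L^2$, and $\beta\ge0$, with the following properties.*

*Let $m_*,\sigma_*$ be the conditional mean and standard deviation of $G$ given $(Y,B_t)$. Let $\mu_*,s_*$ be those of $T$ given $B'_{t'}$, and set $\tau_*=\|s_*\|_2$.*

*(a) The variable $u_j$ is a function of $(Y,B_{t_0},\dots,B_{t_j})$, and $v_j$ is a function of $(B'_{t'_0},\dots,B'_{t'_j})$. Moreover, $\|u_j\|_2^2=t'_{j+1}-t'_j$ and $\|v_j\|_2^2=t_{j+1}-t_j$.*

*(b) We have $\mu_*=\rho\sum_jv_j$ and $m_*=\rho B_t+\beta\delta^{-1/2}\sum_ju_j$. For $l<J$,*

$$\rho\,\mathbb E\big[(v_0+\dots+v_J)(B'_{t'_{l+1}}-B'_{t'_l})\big]=\beta\|u_l\|_2^2.$$

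*(c) We have $\sqrt\delta\,\|\sigma_*-\tau_*\|_2\le\mathbb E\,s_*$.*

*Proof.* Put $\beta=\sqrt\delta\|m-\rho Z\|_2$. By mixing $Z'$ with an independent Gaussian, which we add to $\mathcal F'$, we can arrange that $\mathbb E[\mu Z']=\beta$. Write $m=\rho Z+\beta\delta^{-1/2}u$ and $\mu=\rho v$, with $\|u\|_2=\|v\|_2=1$. A variable whose coefficient vanishes is taken to be $1$.

Let $B_1=Z$ and $B'_1=Z'$, with Brownian bridges independent of everything else. The functions

$$f(r)=\big\|\mathbb E[u\mid Y,B_{[0,r]}]\big\|_2^2,\qquad\tilde f(r)=\big\|\mathbb E[v\mid B'_{[0,r]}]\big\|_2^2$$

are continuous non-decreasing maps of $[0,1]$ into itself. Define $t_{j+1}=\tilde f(t'_j)$ and $t'_{j+1}=f(t_j)$. These sequences are non-decreasing, and their limits satisfy $t=\tilde f(t')$ and $t'=f(t)$.

Let $u_0=\mathbb E[u|Y]$ and $v_0=\mathbb Ev$. For $j\ge1$, let $u_j$ and $v_j$ be the increments of the two martingales over $[t_{j-1},t_j]$ and $[t'_{j-1},t'_j]$. Conditional laws of the profile variables depend on a Brownian path only through its endpoint. This proves (a). Martingale convergence gives the first two identities in (b). The third follows from $\mathbb E[\mu B'_r]=r\beta$.

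For (c), let $\mathcal G=\sigma(Y,B_t)$. Then

$$\sigma_*^2=\mathbb E[\sigma^2|\mathcal G]+\operatorname{Var}(m|\mathcal G),\qquad\tau_*^2=\tau^2+\rho^2(1-t),$$

and $\operatorname{Var}(\rho Z|\mathcal G)=\rho^2(1-t)$. The triangle inequality, first in $\mathbb R^2$ and then in conditional $L^2$, gives

$$(\sigma_*-\tau_*)^2\le\mathbb E[(\sigma-\tau)^2|\mathcal G]+\frac{\beta^2}\delta\operatorname{Var}(u|\mathcal G).$$

Taking expectations and using (2), we obtain

$$\delta\|\sigma_*-\tau_*\|_2^2\le(\mathbb Es)^2+\beta^2(1-t').\tag{8}$$

Now let $\mathcal G'=\sigma(B'_{t'})$. By conditional Cauchy–Schwarz,

$$\beta(1-t')=\mathbb E[\mu(B'_1-B'_{t'})]\le\sqrt{1-t'}\ \mathbb E\sqrt{\operatorname{Var}(\mu|\mathcal G')}.$$

Also $s_*^2=\mathbb E[s^2|\mathcal G']+\operatorname{Var}(\mu|\mathcal G')$. Convexity of the Euclidean norm therefore yields

$$(\mathbb Es_*)^2\ge\Big(\mathbb E\sqrt{\mathbb E[s^2|\mathcal G']}\Big)^2+\Big(\mathbb E\sqrt{\operatorname{Var}(\mu|\mathcal G')}\Big)^2\ge(\mathbb Es)^2+\beta^2(1-t').$$

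Together with (8), this proves (c). ∎

**Lemma 5 (Gaussian Matrix with Prescribed Responses).** *Let $H_j\in\mathbb R^{n\times k_j}$ and $F_j\in\mathbb R^{d\times k'_j}$, for $1\le j\le q$, and $\tilde A\in\mathbb R^{n\times d}$ be independent standard Gaussian matrices, independent of some side information $S$. Let $[\hat V_1,\dots,\hat V_q]$ and $[\hat U_1,\dots,\hat U_q]$ have orthonormal columns, with $\hat V_j\in\mathbb R^{d\times k_j}$ and $\hat U_j\in\mathbb R^{n\times k'_j}$. Assume that $\hat V_j$ is a function of $S$ and $(H_l,F_l)_{l<j}$, and that $\hat U_j$ is a function of these and $H_j$.*

*Let $P_j$ and $Q_j$ project onto the spans of $\hat V_1,\dots,\hat V_j$ and of $\hat U_1,\dots,\hat U_j$. Define*

$$\sqrt d\,X=\sum_{j=1}^q\Big[(I-Q_{j-1})H_j\hat V_j^{\mathsf T}+\hat U_jF_j^{\mathsf T}(I-P_j)\Big]+(I-Q_q)\tilde A(I-P_q).\tag{9}$$

*Then $X$ has i.i.d. $\mathsf N(0,1/d)$ entries and is independent of $S$. Moreover, for arbitrary values of the $H_l$ and $F_l$,*

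$$\sqrt d\,X\hat V_j=(I-Q_{j-1})H_j+\sum_{l<j}\hat U_lF_l^{\mathsf T}\hat V_j.\tag{10}$$

*Proof.* Read the $2q+1$ terms of (9) in order. Given the past, each is a standard Gaussian on a subspace of $\mathbb R^{n\times d}$ determined by the past. These subspaces are mutually orthogonal and span the whole space. By backward induction, the sum of the terms from any point onward is, given the past, a standard Gaussian on the orthogonal complement of the earlier subspaces. This proves the first claim. Multiplying (9) by $\hat V_j$ gives (10). ∎

*Proof of Proposition 1.* It suffices to obtain $\Lambda(\delta)+O(\varepsilon)$, with a constant depending only on $\ell$, $P_Y$ and $\delta$. Choose an admissible profile with $\mathbb E\,\ell(Y,G)\le\Lambda(\delta)+\varepsilon$ and apply Lemma 4.

**First step: the constants and the model.** Let $\gamma=\sqrt\delta\|\sigma_*-\tau_*\|_2\le1$. By Lemma 4(c), there is an independent random sign $\chi$ with $\mathbb E[\chi s_*]=\gamma$. Write

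$$\sigma_*=\tau_*+\gamma\delta^{-1/2}\phi,\qquad\chi s_*=\tau_*\psi,\qquad\|\phi\|_2=\|\psi\|_2=1,$$

with the same convention for vanishing coefficients. Then $\tau_*\mathbb E\psi=\gamma$. Set $\phi_j=u_j/\|u_j\|_2$ and $\psi_j=v_j/\|v_j\|_2$. Terms of norm zero are omitted throughout.

Write $G=m_*+\sigma_*\xi_*$ and $T=\mu_*+s_*\xi'_*$, with $\xi_*$ and $\xi'_*$ conditionally standardized. Under $W_2$, the laws with mean $0$ and variance $1$ form a bounded separable space in which finite Gaussian mixtures are dense. By dominated convergence, there are a balanced model and *type maps* $\alpha(Y,B_t)$ and $\alpha'(B'_{t'})$ such that

$$\mathbb E\big[\sigma_*^2W_2^2\big(\operatorname{Law}(\xi_*|Y,B_t),\nu_\alpha\big)\big]<\varepsilon^2,\qquad\mathbb E\big[s_*^2W_2^2\big(\operatorname{Law}(\xi'_*|B'_{t'}),\nu_{\alpha'}\big)\big]<\varepsilon^2.\tag{11}$$

We next choose large integers $J$ and $N$, then a small $\varepsilon'$, and finally a small $\eta$. Before choosing $\eta$, replace $\phi$, $\psi$ and $(\phi_j,\psi_j)_{j\le J}$ by step functions of the same arguments, within $\varepsilon'$ in $L^2$. Replace the type maps by step functions for which (11) still holds. All these functions are now bounded and can be evaluated in constant time.

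**Second step: the procedure.** Generate $n$ independent copies of $(Y,B)$ and $d$ independent copies of $(B',\chi)$, at the finitely many times needed. The copies of $Y$ are the labels $y$. A function of these variables now also denotes the vector of its values on the copies.

The *first stage* consists of the single-column blocks

$$V_j=\psi_j,\quad H_j=\frac{B_{t_{j+1}}-B_{t_j}}{\|v_j\|_2},\quad U_j=\phi_j,\quad F_j=\frac{B'_{t'_{j+1}}-B'_{t'_j}}{\|u_j\|_2},\qquad0\le j\le J.$$

The input enters in the *second stage*. Use $2|\mathcal A|(n+d)\le Ck$ samples. W.h.p., each label occurs at least $n+d$ times. If not, raise the flag and use fresh Gaussian vectors instead.

Form $\bar H\in\mathbb R^{n\times k}$ by giving row $i$ an unused sample with label $\alpha_i$. Form $\bar F\in\mathbb R^{d\times k}$ by giving row $j$ an unused sample with label $\alpha'_j$, multiplied by $\chi_j$. Draw $H^1,\dots,H^N\in\mathbb R^{n\times k}$ and $F^0,\dots,F^N\in\mathbb R^{d\times k}$ from the standard Gaussian law conditioned on

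$$N^{-1/2}\sum_{j=1}^NH^j=\bar H,\qquad N^{-1/2}\sum_{j=0}^{N-1}F^j=\bar F.$$

For $1\le j\le N$, append the blocks $(V^j,H^j,U^j,F^j)$, where

$$V^j=\operatorname{diag}(\psi)F^{j-1},\qquad U^j=\operatorname{diag}(\phi)H^j.$$

Orthonormalize the $V$-blocks in order: project each off the earlier ones and take its polar factor, completing arbitrarily if it is rank deficient. Do the same for the $U$-blocks. Define $X$ by (9), and set

$$\bar\theta=\rho\sum_{j\le J}\|v_j\|_2V_j,\qquad W=\tau_*\operatorname{diag}(\psi)\bar F,\qquad\hat\sigma=\tau_*+\gamma\delta^{-1/2}\phi.$$

Raise the flag unless

$$\|X\|_{\rm op}\le K\quad\text{and}\quad\|XW-\operatorname{diag}(\hat\sigma)\bar H\|_{\rm op}\le\varepsilon\sqrt n.\tag{12}$$

**Third step: the null law.** All the $H$- and $F$-blocks are independent standard Gaussians. Take $S$ to consist of $y$, the signs, $F^0$, and the increments $B_t-B_{t_{J+1}}$ and $B'_{t'}-B'_{t'_{J+1}}$. By Lemma 4(a), the blocks have the dependence required in Lemma 5. Hence $(X,y)$ has the correct law.

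To verify (12), we use standard consequences of Bernstein's inequality and a net argument. Let $F,F'\in\mathbb R^{d\times k}$ be independent standard Gaussian matrices. Let the diagonal matrix $\Delta$ and the vector $v$ be independent of them. Then, w.h.p.,

$$\Big\|\frac{F^{\mathsf T}\Delta F}d-\frac{\operatorname{tr}\Delta}dI\Big\|_{\rm op}+\Big\|\frac{F^{\mathsf T}\Delta F'}d\Big\|_{\rm op}\le C\|\Delta\|_{\rm op}\sqrt\eta,\qquad\frac{\|F^{\mathsf T}v\|}d\le C\sqrt\eta\,\|v\|_d.\tag{13}$$

The analogous bounds hold with $n$ rows. Write $\mathsf e$ for any quantity that is w.h.p. at most $C_1\varepsilon'+C_2\sqrt\eta$. Here $C_1$ depends on $\delta,J,N$, and $C_2$ may also depend on the step functions.

By (13) and the law of large numbers, the Gram matrix of all $V$-blocks, divided by $d$, is within $\mathsf e$ of the identity. The same holds for the $U$-blocks, with $n$ in place of $d$. Thus each block satisfies

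$$\|\sqrt d\,\hat V-V\|_{\rm op}\le\mathsf e\sqrt d,\qquad\|\sqrt n\,\hat U-U\|_{\rm op}\le\mathsf e\sqrt n.$$

Apply (10) to a second-stage block. The projector there has rank $O(Nk)$ and is independent of $H^j$, so it changes $H^j$ by at most $\mathsf e\sqrt n$. By (13), $(F^{j-1})^{\mathsf T}V^j/d$ is within $\mathsf e$ of $(\mathbb E\psi)I$. Every other earlier $F$-block has $\|F^{\mathsf T}V^j/d\|_{\rm op}\le\mathsf e$. With the convention $H^0=0$, we obtain

$$\big\|XV^j-H^j-\delta^{-1/2}(\mathbb E\psi)\operatorname{diag}(\phi)H^{j-1}\big\|_{\rm op}\le\mathsf e\sqrt n.$$

Now $W=\tau_*N^{-1/2}\sum_jV^j$ and $\tau_*\mathbb E\psi=\gamma+O(\varepsilon')$. Summing over $j$ gives

$$\|XW-\operatorname{diag}(\hat\sigma)\bar H\|_{\rm op}\le\frac{\|U^N\|_{\rm op}}{\sqrt{\delta N}}+\mathsf e\sqrt n\le\Big(\frac2{\sqrt{\delta N}}+\mathsf e\Big)\sqrt n.$$

With our order of choices, this is at most $\varepsilon\sqrt n$. Hence w.h.p. the flag is not raised.

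**Fourth step: the planted law.** Suppose that the flag is not raised. For a first-stage block, the right side of (10) does not involve the input. The law of large numbers and $\|X\|_{\rm op}\le K$ give, w.h.p.,

$$\Big\|XV_j-H_j-\delta^{-1/2}\sum_{l<j}\mathbb E[\psi_jF_l]\,U_l\Big\|_n\le C_1\varepsilon'.$$

Multiply by $\rho\|v_j\|_2$ and sum over $j\le J$. Since $\mathbb E[v_jF_l]=0$ for $j\le l$, Lemma 4(b) shows that $X\bar\theta$ is within $O(C_1\varepsilon')$ of

$$\rho B_{t_{J+1}}+\beta\delta^{-1/2}\sum_{l<J}u_l$$

in the norm $\|\cdot\|_n$, after enlarging $C_1$. For $J$ large and $\varepsilon'$ small, it follows that w.h.p.

$$\|X\bar\theta-m_*\|_n\le\varepsilon,\qquad\|\bar\theta-\mu_*\|_d\le\varepsilon.$$

Let $w$ be the hidden direction and put $\theta^\circ=\bar\theta+Ww$. Given the generated copies, the variables $\xi_i=(\bar Hw)_i$ and $\xi'_j=\chi_j(\bar Fw)_j$ are independent, with laws $\nu_{\alpha_i}$ and $\nu_{\alpha'_j}$. This holds whenever there are enough samples of each label. By (12) and the law of large numbers, w.h.p. either the flag is raised or

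$$\|X\theta^\circ-(m_*+\sigma_*\xi)\|_n=O(\varepsilon),\qquad\|\theta^\circ-(\mu_*+s_*\xi')\|_d=O(\varepsilon).$$

By (11), the empirical laws of $(y,X\theta^\circ)$ and $\theta^\circ$ are then within $O(\varepsilon)$ in $W_2$ of the laws of $(Y,G)$ and $T$.

Since $T\in\mathcal K$ and $\mathbb ET^2=1$, normalizing $\theta^\circ$ or taking its signs gives a feasible $\theta$ with $\|\theta-\theta^\circ\|_d=O(\varepsilon)$. As $\|X\|_{\rm op}\le K$, the loss of $\theta$ is $\mathbb E\,\ell(Y,G)+O(\varepsilon)$. ∎

*Proof of Theorem 2.* Suppose that $\Lambda(\delta)+\varepsilon$ can be certified in polynomial time. Apply Proposition 1 with $\varepsilon/2$, noting that every large $k$ equals $\lfloor\eta d\rfloor$ for some $d$. Answer "null" exactly when the flag is not raised and the certifier returns at least $\Lambda(\delta)+\varepsilon$.

Under the null law this happens w.h.p. Under the planted law its probability tends to zero, because the output of a certifier never exceeds $\mathsf{OPT}$. This contradicts Hypothesis 1. ∎

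## 5 Comparison with the Basic Semidefinite Relaxation

The *basic relaxation* is the program at the root of our tree, with arbitrary laws $p_i$ on $\mathbb R$ and exact moment constraints. For the Sherrington–Kirkpatrick problem, its analogue is conjecturally optimal [BKW20]. This is not so for (1).

**Proposition 2 (Strict Improvement).** *For spherical weights, there are $\delta$, a Lipschitz loss and $\varepsilon>0$ such that, w.h.p., the basic relaxation has value below $\Lambda(\delta)-\varepsilon$.*

*Proof.* Take $\ell(g)=\min(|g|/\kappa,1)-a\sqrt\delta\,g$, with $a,\kappa>0$. An admissible profile has $\mathbb EG\le\rho/\sqrt\delta$. By Cauchy–Schwarz, the variable $G^\circ$ in (4) satisfies

$$\mathbb P(|G^\circ|\ge\kappa\mid Z)\ge\frac{(\rho|Z|-\kappa)_+^2}{\rho^2Z^2+1-\rho^2}.$$

Using (4) and Dini's theorem, we get

$$\liminf_{\kappa\to0}\liminf_{\delta\to\infty}\Lambda(\delta)\ge\min_{\rho\in[0,1]}\{h(\rho)-a\rho\},\qquad h(\rho)=\mathbb E\frac{\rho^2Z^2}{\rho^2Z^2+1-\rho^2}.$$

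The function $h$ is continuous, positive on $(0,1]$, and asymptotic to $\rho^2$ at zero. The minimum is therefore $-(1+o(1))a^2/4$ as $a\to0$.

For the relaxation, let $v=\sqrt d\,X^{\mathsf T}\mathbf 1/\|X^{\mathsf T}\mathbf 1\|$. The matrix $(I-\mathbf 1\mathbf 1^{\mathsf T}/n)X$ is independent of $v$, so the empirical law of $Xv$ tends to $\mathsf N(\delta^{-1/2},1)$. Take $\bar\theta=av/2$ and $M=(vv^{\mathsf T}+I)/2$, which is feasible for $a\le1$.

Put $m_i=\langle x_i,\bar\theta\rangle$ and $b_i=x_i^{\mathsf T}Mx_i$. Let $p_i$ give mass $m_i^2/b_i$ to $b_i/m_i$ and the remaining mass to $0$. As $n\to\infty$ and then $\delta\to\infty$, the value is at most

$$\frac{a^2}4\,\mathbb E\frac{2Z^2}{1+Z^2}-\frac{a^2}2.$$

The expectation is strictly below $1$ by Jensen's inequality. It remains to choose $a$ small, then $\kappa$ small, and then $\delta$ large. ∎

## Appendix A: Proof of Corollaries 1 and 2

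*Proof of Corollary 1.* By (4) and the conditional triangle inequality, every admissible $G$ satisfies the stated constraint.

Conversely, let $G$ satisfy it. Multiply $G$ by an independent uniform sign, which does not change the loss. Take $Z$ independent and $\mathcal F=\sigma(Y,Z)$. Let $T$ be a uniform sign independent of $\mathcal F'=\sigma(Z')$. Then $m=\mu=0$, $s=\tau=1$ and $\sigma^2=\mathbb E[G^2|Y]$, so (2) holds.

For the last claim, note that $\|(|G|-\kappa)_+\|_2\ge\|G\|_2-\kappa\ge1-\delta^{-1/2}-\kappa$. The stated value is attained by $|G|=(1-\delta^{-1/2})_+$. ∎

*Proof of Corollary 2.* Consider an admissible profile. Let $e_\pm$ be the conditional $L^2$ norm of $m-\rho Z$ given $Y=\pm1$, so that $e_+^2+e_-^2\le2\rho^2/\delta$. By (4), $\mathbb E[|G|\mid Y=1]\le1+\sqrt{2/\delta}$. Since $G_+=(G+|G|)/2$,

$$\mathbb E[G_+|Y=1]\le\frac{e_++1+\sqrt{2/\delta}}2.$$

Also,

$$\mathbb E[G_+|Y=-1]\ge\mathbb E[m\mathbf 1_{Z>0}|Y=-1]\ge\frac\rho{\sqrt{2\pi}}-\frac{e_-}{\sqrt2}.$$

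For $\delta\ge3\pi$, Cauchy–Schwarz gives $e_+/2+e_-/\sqrt2\le\rho\sqrt{3/(2\delta)}\le\rho/\sqrt{2\pi}$. Hence $\mathbb E[YG_+]\le(1+\sqrt{2/\delta})/4$.

To approach this bound, take $\rho=0$ as in the previous proof. Given $Y=1$, let $G=\pm(1+\sqrt{2/\delta})$ with equal probabilities. Given $Y=-1$, let $G$ be symmetric with variance $1$ and arbitrarily small $\mathbb E|G|$. ∎

## Appendix B: Proof of Corollary 3

We first show that a few extra columns turn an approximate solution into an exact one.

**Lemma 6 (Repair).** *Fix $\kappa'>0$. For every small enough $\zeta>0$, there is $\varepsilon>0$ such that the following holds. Let $p=\lfloor\zeta d\rfloor$, and let $X'\in\mathbb R^{n\times p}$ have i.i.d. $\mathsf N(0,1/d)$ entries. W.h.p., every $r$ with $\|r\|_n\le\varepsilon$ admits $x\in\{\pm1\}^p$ with $\|r+X'x\|_\infty\le\kappa'$.*

*Proof.* Apply (5) to $\sqrt d\,X'^{\mathsf T}$, minimizing over unit vectors $u\in\mathbb R^n$ with $\|u\|_1\le c\sqrt n$ and maximizing over $\{\pm1\}^p$. The auxiliary value is $\|z\|_1-\sqrt p\max_u\langle z',u\rangle$, where $z\in\mathbb R^p$ and $z'\in\mathbb R^n$.

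We have $\langle z',u\rangle\le Rc\sqrt n+\|(|z'|-R)_+\|$. For $R$ large and then $c$ small, the auxiliary value exceeds $p/2$ w.h.p. After decreasing $c$, it follows that w.h.p.

$$\|X'^{\mathsf T}u\|_1+\|u\|_1\ge c\sqrt n\,\|u\|\qquad\text{for all }u.$$

The left side is the support function of $X'[-1,1]^p+[-1,1]^n$, so this set contains the ball of radius $c\sqrt n$. For $\varepsilon\le c\min(1,\kappa'/2)$, we obtain $x_0\in[-1,1]^p$ with $\|r+X'x_0\|_\infty\le\kappa'/2$.

To round $x_0$, we use the partial coloring theorem of [LM15]. Given $n$ vectors $a_i\in\mathbb R^q$, with $q\le n$, and $x\in[-1,1]^q$, it provides $x'\in[-1,1]^q$ with at least $q/2$ coordinates in $\{\pm1\}$ and

$$|\langle a_i,x'-x\rangle|\le4\sqrt{\log(16n/q)}\,\|a_i\|\qquad\text{for all }i.$$

By chi-square tail bounds and a union bound, w.h.p. every row of $X'$, restricted to any $q$ coordinates, has norm at most $C\sqrt{(q/d)\log(16n/q)}$. Apply the theorem repeatedly to the fractional coordinates. Their number at least halves each time, so the total error is $O(\sqrt\zeta\log(16\delta/\zeta))$. This is at most $\kappa'/2$ for small $\zeta$. ∎

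*Proof of Corollary 3.* Every binary $\theta$ satisfies $\|X\theta\|_\infty\ge\sigma_{\min}(X)/\sqrt{\delta_n}$. For $\delta>1$, the right side tends to $1-\delta^{-1/2}$. This proves the first claim.

For the second, choose $\kappa_0$ strictly between $(1-\delta^{-1/2})_+$ and $\kappa$. Take $\zeta$ small enough for Lemma 6 with $\kappa'=\kappa-\kappa_0$, and such that $\kappa_0>1-\sqrt{(1-\zeta)/\delta}$. Let $\varepsilon$ be given by that lemma. By Corollary 1, the loss $(|g|-\kappa_0)_+^2$ has $\Lambda(\delta/(1-\zeta))=0$.

Apply Proposition 1 to this loss, with binary weights, dimension $d_0=d-p$ and accuracy $\varepsilon^2$. Call the resulting matrix $X_0$, and set $X=[\sqrt{d_0/d}\,X_0,\ X']$ with $X'$ independent.

Under the null law, $X$ has i.i.d. $\mathsf N(0,1/d)$ entries. Under the planted law, w.h.p. either the flag is raised or some binary $\theta_0$ satisfies

$$\sqrt{d_0/d}\,X_0\theta_0=g+r,\qquad\|g\|_\infty\le\kappa_0,\quad\|r\|_n\le\varepsilon.$$

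In the latter case, Lemma 6 extends $\theta_0$ to an exact solution. A successful refutation algorithm would therefore distinguish the two laws, contrary to Hypothesis 1. ∎
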